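# Testing Conditional Independence without Additive Noise: Bell Inequalities Determine What Regression Can Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of conditional independence of two real random variables $X$ and $Y$, given confounders $Z$, whose validity rests only on estimating the two conditional means. Residual independence tests such as DeepBET reach beyond correlation by also assuming that the noise is independent of $Z$. We determine exactly what can be detected without that assumption, for atomless $Z$ and under a second-moment bound.

The undetectable alternatives are those whose conditional residual laws are mean independent and satisfy a family of Bell inequalities. In these inequalities the sign of a residual is the measurement setting and its magnitude is the outcome. Against such alternatives no valid test has power above its level, even if both regression functions are known. Against all other alternatives, a single test computed by linear programming is consistent, given any known bound on the regression error that tends to zero.

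We also locate the point at which the Bell inequalities begin to matter. If every conditional odds ratio is at most 9, only dependence in conditional mean can be detected. The constant 9 is sharp: above it there are detectable alternatives under which neither variable changes the conditional mean of the other.

## 1 Introduction

Tests of conditional independence (CI) decide which edges enter a causal graph and which variables stay in a model. When the confounders are high-dimensional, the usual way to adjust for them is to regress on them with a neural network or another flexible learner. It is therefore important to know how much of CI can be tested once the regressions have been done.

Let $X,Y$ be real-valued and $Z\in\mathbb R^d$. The problem is to test

$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

For continuous $Z$, a test that is valid under every null law has no power against any alternative [Shah and Peters, 2020]. The null must be restricted, and we study the restriction that $E(X|Z)$ and $E(Y|Z)$ can be estimated.

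Related methods fall into three groups. *Moment tests* include the generalised covariance measure [Shah and Peters, 2020], which targets the average conditional covariance, and its weighted version [Scheidegger et al., 2022]. The widest target in this group is that of the projected covariance measure [Lundborg et al., 2024], namely $E(Y|X,Z)\ne E(Y|Z)$. *Residual independence tests* apply an unconditional test to the two residuals, and their theory assumes an additive noise model (ANM), in which the errors are independent of $Z$ (e.g., [Maia Polo et al., 2023, Tang et al., 2026]). DeepBET [Yang et al., 2025] belongs to this group. It applies binary expansion testing (BET) [Zhang, 2019] to neural network residuals and reads the form of the dependence from the selected binary interaction. *Sampling tests* (e.g., [Shi et al., 2021]) need estimates of entire conditional distributions, which is a stronger requirement than ours.

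[Yang et al., 2025] present the ANM as a theoretical convenience. Testing residuals for independence can lose its level outside the ANM [Shah and Peters, 2020], but this observation leaves the main question open. Which residual patterns prove conditional dependence, and can anything beyond mean dependence be detected? Recent optimality results for black-box regression (e.g., [Jin et al., 2025, Gu, 2026]) give rates for a prescribed parameter and do not address this question.

Our answer has three parts. First, the residual laws possible under $H_0$ are exactly the mean independent laws that satisfy certain Bell inequalities (Theorem 1). Second, this set is the exact boundary of testability, including for tests that use $Z$ in any way (Theorems 2 and 3, Corollary 1). Third, mean independence implies all the Bell inequalities when the odds ratios are at most 9, and no larger constant has this property (Theorem 4, Proposition 2).

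We borrow several ideas. Bell inequalities and their relation to joint distributions come from [Bell, 1964, Clauser et al., 1969, Fine, 1982]; see [Brunner et al., 2014] for a review and [Vorob'ev, 1962] for the underlying marginal problem. Related inequalities appear in causal inference when an instrument is observed [Pearl, 1995]. Here there is no instrument, and centering the residuals supplies the settings. The impossibility proof hides a latent variable in the fine structure of $Z$, as in [Shah and Peters, 2020, Kim et al., 2022]. To our knowledge, the correspondence between residuals and Bell inequalities, the resulting boundary of testability, and the odds ratio theorem are new.

Section 2 presents the procedure and the main theorems. Section 3 applies them to binary interactions and establishes sharpness. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 A residual Bell procedure

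We observe $n$ independent copies of $(X,Y,Z)$ with $E(X^2+Y^2)<\infty$. Put

$$h(Z)=E(X|Z),\quad g(Z)=E(Y|Z),\quad \epsilon=X-h(Z),\quad \nu=Y-g(Z).$$

Let $\mu_z$ be the law of $(\epsilon,\nu)$ given $Z=z$. The ANM says that $\mu_z$ does not depend on $z$. We do not assume this.

Let $\mathcal C$ be the set of laws on $\mathbb R^2$ with finite first moments that can be written as

$$\mu=\int\rho\otimes\sigma\;d\Pi(\rho,\sigma),\tag{1}$$

where $\Pi$ is a probability distribution on pairs of mean-zero laws on $\mathbb R$. Under $H_0$, the residual law given any event $\{Z\in B\}$ of positive probability lies in $\mathcal C$. Conversely, every member of $\mathcal C$ is a residual law under $H_0$, as one sees by letting $Z$ encode $(\rho,\sigma)$.

### 2.1 Bell inequalities for residuals

Let $(\epsilon,\nu)\sim\mu$. Call $\mu$ *mean independent* if $E(\epsilon|\nu)=0$ and $E(\nu|\epsilon)=0$. For signs $s,t\in\{+,-\}$, define a measure on $(0,\infty)^2$ by

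$$p_{st}(B)=E\big[|\epsilon\nu|\,1\{(s\epsilon,t\nu)\in B\}\big].$$

This is one quadrant of the residual plot, with each point weighted by $|\epsilon\nu|$. A *Bell function* is a bounded Borel function $w$ on $\mathbb R^2$ such that

$$\sum_{s,t}w(sa_s,tb_t)\le0\qquad\text{for all }a_+,a_-,b_+,b_->0 .$$

Thus $w$ has a nonpositive sum over the corners of every axis-parallel rectangle that surrounds the origin.

**Theorem 1.** *For a law $\mu$ with finite second moments, the following are equivalent.*

*(a) $\mu\in\mathcal C$.*

*(b) $\mu$ is mean independent, and there is a finite measure $J$ on $(0,\infty)^4$, with coordinates $(a_+,a_-,b_+,b_-)$, whose $(a_s,b_t)$-marginal is $p_{st}$ for all $s,t$.*

*(c) $\mu$ is mean independent, and $E\{|\epsilon\nu|\,w(\epsilon,\nu)\}\le0$ for every Bell function $w$.*

In the language of Bell experiments, $s$ and $t$ are the settings of two observers, and $p_{st}$, once normalized, is the law of their outcomes. Mean independence gives the no-signalling condition, and $J$ is a local hidden variable model.

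For example, let $\chi(x,y)=-1$ if $x<0$ and $y<0$, and $\chi(x,y)=1$ otherwise. If $|A|,|B|\le1$, then $\chi(x,y)A(x)B(y)-\frac12$ is a Bell function, because $u_+(v_++v_-)+u_-(v_+-v_-)\le2$ for numbers in $[-1,1]$. Every null law therefore satisfies

$$E\big\{|\epsilon\nu|\,\chi(\epsilon,\nu)A(\epsilon)B(\nu)\big\}\le\tfrac12E|\epsilon\nu| .\tag{2}$$

This is the inequality of [Clauser et al., 1969], written for residuals.

The next theorem shows that dependence which respects the conditions of Theorem 1 cannot be detected.

**Theorem 2.** *Let $P$ be a law under which $Z$ is atomless and $\mu_Z\in\mathcal C$ almost surely. Fix $\eta>0$, finitely many $P$-integrable functions $\phi_j$, and a Borel set $\Omega$ with $P(\Omega)=1$. Let $\mathcal N$ consist of the laws $Q$ that satisfy $H_0$, have the same $h$, $g$ and law of $Z$ as $P$, and obey*

$$Q(\Omega)=1,\qquad \max_j|E_Q\phi_j-E_P\phi_j|\le\eta .$$

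*Then, for every $n$ and every possibly randomized test $\varphi$,*

$$E_P\varphi\le\sup_{Q\in\mathcal N}E_Q\varphi .$$

The test may know $h$, $g$ and the law of $Z$, so smoothness or sparsity of the regression functions does not help. The set $\Omega$ and the functions $\phi_j$ allow support and moment conditions to be imposed on the null.

### 2.2 The test statistic

Let $d_W$ be the Wasserstein distance with cost $|x-x'|+|y-y'|$, and put

$$D(\mu)=\inf_{\lambda\in\mathcal C}d_W(\mu,\lambda).$$

By Lemma 1 in the Appendix, $D(\mu)=0$ exactly when $\mu\in\mathcal C$.

As in DeepBET, split the sample into $\mathcal D_1$ and $\mathcal D_2$, and fit $\hat h,\hat g$ on $\mathcal D_1$. Write $N=|\mathcal D_2|$. Choose a range $R$, a depth $k$ and a partition $\mathcal Z_1,\dots,\mathcal Z_m$ of the confounder space. The partition may be learned from $\mathcal D_1$, and $m=1$ gives a test that uses the residuals alone.

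Round $X-\hat h(Z)$ and $Y-\hat g(Z)$ to the nearest points $\tilde\epsilon,\tilde\nu$ of the dyadic grid $\Gamma=\{jR2^{-k}:|j|\le2^k\}$. The test requires a number $\delta$ such that, given $\mathcal D_1$,

$$E|\tilde\epsilon-\epsilon|+E|\tilde\nu-\nu|\le\delta .\tag{3}$$

Suppose that $\|\hat h-h\|_1+\|\hat g-g\|_1\le r$, with norms in $L^1(P_Z)$, and that $E(\epsilon^2+\nu^2)\le M$. Since $(|x|-R)_+\le x^2/(4R)$, we may take

$$\delta=r+R2^{-k}+M/(4R).\tag{4}$$

The last term can be dropped when $|\epsilon|,|\nu|\le R$.

Let $\mathcal F$ be the set of functions $f:\Gamma^2\to[-4R,4R]$ that are 1-Lipschitz for the above cost and satisfy $\int f\,d(\rho\otimes\sigma)\le0$ for all mean-zero laws $\rho,\sigma$ on $\Gamma$ with at most two atoms each. This is a polytope with $O(4^k)$ variables and $O(16^k)$ constraints.

**Algorithm 1** (Residual Bell test)

1. Compute $(\tilde\epsilon_i,\tilde\nu_i)$ for $i\in\mathcal D_2$.
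2. Solve $m$ linear programs to obtain
$$T=\sum_{c=1}^m\ \max_{f\in\mathcal F}\ \frac1N\sum_{i\in\mathcal D_2:\,Z_i\in\mathcal Z_c}f(\tilde\epsilon_i,\tilde\nu_i),$$
with maximizers $\hat f_1,\dots,\hat f_m$.
3. Reject $H_0$ if $T>\delta+t_\alpha$, where
$$t_\alpha=\frac{8R}{\sqrt N}\Big\{(k+3)\sqrt m+\sqrt{\tfrac12\log(1/\alpha)}\Big\}.$$

Let $\mu_{[c]}$ be the law of $(\epsilon,\nu)$ given $Z\in\mathcal Z_c$, and set $\bar D=\sum_cP(Z\in\mathcal Z_c)D(\mu_{[c]})$. For $\mathbf f\in\mathcal F^m$, let $V(\mathbf f)=\sum_cE[f_c(\tilde\epsilon,\tilde\nu)1\{Z\in\mathcal Z_c\}]$, where the expectation is over a new observation.

**Theorem 3.** *Condition on $\mathcal D_1$ and assume (3).*

*(a) Under $H_0$, $V(\mathbf f)\le\delta$ for all $\mathbf f\in\mathcal F^m$, and the test rejects with probability at most $\alpha$.*

*(b) If $\bar D>2\delta+t_\alpha+t_\beta$, the test rejects with probability at least $1-\beta$.*

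*(c) Whether or not $H_0$ holds, $V(\hat{\mathbf f})\ge T-t_\alpha$ with probability at least $1-\alpha$.*

Part (c) accounts for the selection of $\hat{\mathbf f}$ from the data. A plot of $\hat f_c$ can thus serve the purpose of a BET plot. Except with probability $\alpha$, a rejection displays a pattern whose population value no null law satisfying (3) can produce.

If $|X|,|Y|\le1$, take $R=2$, $m=1$, $k=\lceil\log_2n\rceil$ and $N\asymp n$. The programs then have polynomial size. The test detects residual laws at distance $2r+O(\log n/\sqrt n)$ from $\mathcal C$, whatever the dimension of $Z$.

Theorems 2 and 3 leave no alternative undecided.

**Corollary 1.** *Fix $d$, a class $\mathcal H$ of functions on $[0,1]^d$, a function $\phi(x,y)\ge x^2+y^2$ and $M<\infty$. Let $\mathcal M$ consist of all laws with $Z\in[0,1]^d$, $h,g\in\mathcal H$ and $E\phi(X,Y)<M$. Suppose that, for a known sequence $r_n\to0$, estimators fitted on half of the sample satisfy*

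$$\sup_{P\in\mathcal M}P\big(\|\hat h-h\|_1+\|\hat g-g\|_1>r_n\big)\to0 .$$

*Then one choice of tuning gives Algorithm 1 asymptotic level $\alpha$, uniformly over the null laws in $\mathcal M$, and the following holds for every $P\in\mathcal M$ with atomless $Z$.*

*(i) If $P(\mu_Z\notin\mathcal C)>0$, the power of Algorithm 1 at $P$ tends to one.*

*(ii) Otherwise, at every sample size, the power of every test at $P$ is at most its size over the null laws in $\mathcal M$.*

The rate $r_n$ may be arbitrarily slow. For example, $r_n=1/\log n$ serves for any learner with a uniform polynomial risk bound, whatever its exponent. Neural network bounds such as that of [Bauer and Kohler, 2019] do not use the ANM.

### 2.3 The odds ratio threshold

We now ask when the Bell inequalities add anything to mean independence. Let $\mathrm{OR}(\mu)$ be the smallest $K$ such that

$$\mu(A\times B)\,\mu(A'\times B')\le K\,\mu(A\times B')\,\mu(A'\times B)\tag{5}$$

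for all Borel sets $A,A',B,B'$, with $\mathrm{OR}(\mu)=\infty$ if there is no such $K$. This is the largest odds ratio of a $2\times2$ table drawn from $\mu$. It equals 1 under independence.

**Theorem 4.** *Let $\mu$ be mean independent with finite second moments. If $\mathrm{OR}(\mu)\le9$, then $\mu\in\mathcal C$. The same conclusion holds if one coordinate takes at most three values.*

In the setting of Corollary 1, an alternative whose conditional odds ratios are at most 9 is therefore detectable if and only if

$$E(X|Y,Z)\ne E(X|Z)\quad\text{or}\quad E(Y|X,Z)\ne E(Y|Z)$$

with positive probability. This covers every alternative whose conditional copula density lies between $1/2$ and $3/2$. In this range, the target of the projected covariance measure, taken in both directions, is everything that can be detected.

## 3 Worked examples

The examples are exact calculations. By Corollary 1, an ANM alternative with atomless $Z$ is detectable by a test that does not assume the ANM precisely when its noise law lies outside $\mathcal C$.

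### 3.1 Ranks and single binary interactions

For continuous margins $\rho,\sigma$, let $A^{(j)}(x),B^{(j)}(y)\in\{-1,1\}$ be the $j$-th binary digits of their distribution functions. A BET interaction is a product $\mathcal A(x)\mathcal B(y)$, where $\mathcal A$ and $\mathcal B$ are nonempty products of distinct digits.

**Proposition 1.** *(a) Suppose that a test uses only the coordinatewise ranks of the true residuals. Suppose also that it has level $\alpha$ under all null laws with $h=g=0$ and continuous margins on $[-1,1]$. Then its power is at most $\alpha$ against every law with continuous residual margins.*

*(b) Let $\rho,\sigma$ be continuous with mean zero and finite variance, and let $0<|\theta|\le1$. The law $(1+\theta\mathcal A\mathcal B)\,\rho\otimes\sigma$ belongs to $\mathcal C$ if and only if $\int x\mathcal A\,d\rho=\int y\mathcal B\,d\sigma=0$.*

By (a), rank tests on mean residuals cannot be made valid under all null laws while keeping any power. Part (b) sorts the individual patterns.

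For symmetric margins, a product of an even number of digits is an even function. Hence there is a null law with Gaussian residual margins under which $A^{(1)}A^{(2)}B^{(1)}B^{(2)}=1$ at every observation.

In contrast, $\int yB^{(1)}d\sigma>0$ always. A law of the above form with interaction $A^{(1)}A^{(2)}B^{(1)}$, the pattern reported for the dry eye data of [Yang et al., 2025], cannot arise under $H_0$. Certifying this requires the residual values and not just their ranks.

### 3.2 Detectable dependence with no mean dependence

Let $\rho,\sigma$ have mean zero, finite variance and no atom at zero. Choose $A:\mathbb R\to\{-1,1\}$ such that

$$\int_{sx>0}A\,d\rho=\int_{sx>0}xA\,d\rho=0\qquad(s=\pm),\tag{6}$$

and choose $B$ likewise for $\sigma$. For atomless margins, such functions exist by Lyapunov's convexity theorem. Define

$$\mu^\theta=\{1+\theta\chi(x,y)A(x)B(y)\}\,\rho\otimes\sigma,\qquad0\le\theta\le1 .$$

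**Proposition 2.** *The law $\mu^\theta$ has margins $\rho,\sigma$, is mean independent, and satisfies $\mathrm{OR}(\mu^\theta)\le\{(1+\theta)/(1-\theta)\}^2$. It belongs to $\mathcal C$ if and only if $\theta\le1/2$. Consequently, the constant 9 in Theorem 4 is sharp for every pair of atomless mean-zero margins with finite variance.*

This family is a residual version of the noisy box of [Popescu and Rohrlich, 1994]. For uniform margins on $[-1,1]$ we have $x=\sum_j2^{-j}A^{(j)}$, so $A=A^{(2)}A^{(3)}$ satisfies (6). The copula density is then

$$1+\frac\theta2\,A^{(2)}A^{(3)}B^{(2)}B^{(3)}\big(1+A^{(1)}+B^{(1)}-A^{(1)}B^{(1)}\big).$$

Each of these four interactions is undetectable alone, by Proposition 1(b). Their combination is detectable exactly when $\theta>1/2$, although the population targets of all three moment tests in Section 1 vanish.

### 3.3 The effect of regression error

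Truncate the last example at depth three, so that both margins are uniform on $\{\pm\frac18,\pm\frac38,\pm\frac58,\pm\frac78\}$. Under $P_\theta$, let $(X,Y)\sim\mu^\theta$ be independent of an atomless $Z$. The fits $\hat h=\hat g=0$ are then exact.

**Proposition 3.** *Let $0\le r\le1/4$ and $\frac12+r\le\theta\le1$. Then $D(\mu^\theta)\ge(\theta-\frac12)/80$. If a test $\varphi$ has level $\alpha$ under all null laws with $|X|,|Y|\le1$, $\sup|h|\le r$ and $g=0$, then*

$$E_{P_\theta}\varphi\le\alpha+\sqrt{2n}\,\big(\theta-\tfrac12-r\big).$$

When only a bound $r$ on the regression error is known, a separation of order $r+n^{-1/2}$ is therefore necessary. For bounded variables and $m=1$, Theorem 3 attains this order up to the logarithm in the second term. The error enters at first order even when the other regression is exact.

## 4 Discussion

Given two estimable regression functions, the detectable departures from CI are conditional mean dependence and violations of Bell inequalities. Violations without mean dependence require an odds ratio above 9. Any further power of a residual independence test comes from assumptions such as the ANM.

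The critical value in Algorithm 1 is conservative, and we have not studied its performance by simulation. We do not know whether the logarithm in the separation rate can be removed. Our results concern scalar $X$ and $Y$, with one regression for each. Vector responses, or additional regressions for conditional variances, lead to different sets of null laws, and their odds ratio thresholds remain open.

## Appendix A. Proofs

We begin with four lemmas.

**Lemma 1.** *The set $\mathcal C$ is closed for $d_W$.*

**Proof of Lemma 1:** Let $\mu_j\in\mathcal C$ converge to $\mu$, and let $\Pi_j$ be mixing laws as in (1). The margins of the $\mu_j$ are tight, so the $\Pi_j$ are tight for the weak topology on pairs of laws. Let $\Pi$ be the limit of a subsequence. Testing against bounded continuous functions gives $\mu=\int\rho\otimes\sigma\,d\Pi$.

Let $c_R$ denote clipping to $[-R,R]$. A mean-zero law $\rho$ satisfies $|\int c_R\,d\rho|\le\int(|x|-R)_+d\rho$. Integrating over $\Pi_j$ and passing to the limit gives

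$$\int\Big|\int c_R\,d\rho\Big|\,d\Pi\le\int(|x|-R)_+\,d\mu .$$

Since $\mu$ has finite first moments, so does $\Pi$-almost every $\rho$. Letting $R\to\infty$, Fatou's lemma shows that almost every $\rho$ has mean zero. The same argument applies to $\sigma$. ∎

**Lemma 2.** *Let $I\subset\mathbb R$ be compact with $0\in I$. Let $\lambda=\int\rho\otimes\sigma\,d\Pi$, where $\rho,\sigma$ are laws on $I$ with means $\bar\rho,\bar\sigma$. Then some $\lambda'\in\mathcal C$ supported on $I^2$ satisfies $d_W(\lambda,\lambda')\le\int(|\bar\rho|+|\bar\sigma|)\,d\Pi$.*

**Proof of Lemma 2:** If $\bar\rho>0$, replace a positive draw from $\rho$ by zero with probability $\bar\rho/\int x_+d\rho$, which is at most one. The new law has mean zero, and the expected displacement is $\bar\rho$. Treat $\bar\rho<0$ symmetrically, and modify the second coordinate independently. ∎

**Lemma 3.** *Let $\kappa_j(a)=\min(j,2^{-j}\lceil2^ja\rceil)$ for $a>0$, and let $p^j_{st}$ be the image of $p_{st}$ under $\kappa_j$ applied to both coordinates. If a measure as in Theorem 1(b) exists for $(p^j_{st})$ for every $j$, then one exists for $(p_{st})$.*

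**Proof of Lemma 3:** Since $\kappa_j(a)\to a$, the measures $p^j_{st}$ converge weakly to $p_{st}$ on $(0,\infty)^2$, and so they are tight there. The joint measures are then tight on $(0,\infty)^4$ and have a common mass. Any subsequential limit has the required marginals. ∎

**Lemma 4.** *Suppose that, under $P$, $Z$ is atomless and the law of $(X,Y)$ given $Z=z$ is $\int_0^1\Lambda(z,u)\,du$ for a Borel kernel $\Lambda$. Partition the confounder space into $K$ cells of equal probability, and draw independent uniform variables $U_1,\dots,U_K$. Let $Q_K$ be the random law with the same law of $Z$ and with conditional law $\Lambda(z,U_j)$ on cell $j$. Then $E_UQ_K=P$ and*

$$\|E_UQ_K^{\otimes n}-P^{\otimes n}\|_{TV}\le n^2/K .$$

*Moreover, $E_{Q_K}\phi\to E_P\phi$ in probability as $K\to\infty$, for every $P$-integrable $\phi$.*

**Proof of Lemma 4:** The first identity is Fubini's theorem. If $Z_1,\dots,Z_n$ lie in different cells, they use independent uniform variables, and the two conditional laws of the sample agree. This event fails with probability at most $n^2/K$.

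If $|\phi|\le b$, then $E_{Q_K}\phi$ is a sum of $K$ independent terms bounded by $b/K$, so its variance is at most $b^2/K$. The general case follows by truncation, because $E_U|E_{Q_K}(\phi-\phi')|\le E_P|\phi-\phi'|$. ∎

**Proof of Theorem 1:**

*Step 1: (a) implies (b).* By (1), $E[\epsilon1\{\nu\in B\}]=\int\bar\rho\,\sigma(B)\,d\Pi=0$, and likewise with the coordinates exchanged. Thus $\mu$ is mean independent.

For a mean-zero law $\rho$, define $\rho_s(B)=\int|x|1\{sx\in B\}\,d\rho$ on $(0,\infty)$. The measures $\rho_+$ and $\rho_-$ have the same mass, which we call $e(\rho)$. Set

$$J=\int_{e(\rho)e(\sigma)>0}\frac{\rho_+\otimes\rho_-\otimes\sigma_+\otimes\sigma_-}{e(\rho)e(\sigma)}\,d\Pi .$$

Its $(a_s,b_t)$-marginal is $\int\rho_s\otimes\sigma_t\,d\Pi=p_{st}$.

*Step 2: (b) implies (a).* We use the two-point laws familiar from Skorokhod embedding. For $a=(a_+,a_-)$, the finite measure

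$$\gamma_a=a_+^{-1}\delta_{a_+}+a_-^{-1}\delta_{-a_-}$$

has first moment zero. For Borel $f\ge0$,

$$\int\!\!\int f\,d(\gamma_a\otimes\gamma_b)\,dJ=\sum_{s,t}\int\frac{f(sx,ty)}{xy}\,dp_{st}(x,y)=\int_{xy\ne0}f\,d\mu .$$

So the part of $\mu$ off the axes is a mixture of products of centered measures.

The part of $\mu$ on $\{y=0\}$ has the form $\rho^0\otimes\delta_0$, and $\int x\,d\rho^0=E[\epsilon1\{\nu=0\}]=0$. The part on $\{x=0,\,y\ne0\}$ is handled in the same way. Normalizing the factors and moving their masses into the mixing measure gives (1).

*Step 3: (b) and (c) are equivalent.* If (b) holds, then

$$E\{|\epsilon\nu|w(\epsilon,\nu)\}=\int\sum_{s,t}w(sa_s,tb_t)\,dJ\le0 .$$

Conversely, suppose that no $J$ exists. By Lemma 3, none exists for the finite tables $(p^j_{st})$ for some $j$. These tables then lie outside the closed cone generated by the finitely many vectors $(\delta_{(a_s,b_t)})_{s,t}$, with $a_\pm,b_\pm$ in the range of $\kappa_j$. Separation gives functions $w_{st}$ such that

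$$\sum_{s,t}w_{st}(a_s,b_t)\le0\ \text{ for all such }a_\pm,b_\pm,\qquad\sum_{s,t}\int w_{st}\,dp^j_{st}>0 .$$

Put $w(sx,ty)=w_{st}(\kappa_j(x),\kappa_j(y))$ for $x,y>0$, and $w=0$ on the axes. This Bell function violates (c). ∎

**Proof of Theorem 2:** The set of pairs $(z,\Pi)$ for which $\Pi$ represents $\mu_z$ as in (1) is Borel, and almost every $z$-section is nonempty. The Jankov–von Neumann theorem [Kechris, 1995, Theorem 18.1] gives a universally measurable selection $z\mapsto\Pi_z$. It is Borel after modification on a null set. Realizing $\Pi_z$ as the image of a uniform variable gives Borel families of mean-zero laws such that

$$\mu_z=\int_0^1\rho_{z,u}\otimes\sigma_{z,u}\,du\quad\text{for almost every }z .$$

Apply Lemma 4 with $\Lambda(z,u)$ equal to $\rho_{z,u}\otimes\sigma_{z,u}$ shifted by $(h(z),g(z))$. Every $Q_K$ satisfies $H_0$. Since $E_UQ_K=P$, almost surely $Q_K(\Omega)=1$ and $X,Y$ have finite second moments under $Q_K$. Their conditional means are $h$ and $g$. The last assertion of Lemma 4 gives $\Pr(Q_K\notin\mathcal N)\to0$. Finally,

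$$E_P\varphi\le\sup_{Q\in\mathcal N}E_Q\varphi+\Pr(Q_K\notin\mathcal N)+n^2/K ,$$

and we let $K\to\infty$. ∎

**Proof of Theorem 3:** Let $\mathcal C_\Gamma$ consist of the members of $\mathcal C$ supported on $\Gamma^2$. An extreme mean-zero law on $\Gamma$ has at most two atoms. Hence $\mathcal C_\Gamma$ is the convex hull of the products in the definition of $\mathcal F$, and $\int f\,d\lambda\le0$ for all $f\in\mathcal F$ and $\lambda\in\mathcal C_\Gamma$.

*Step 1: the null.* Under $H_0$, the variables $\tilde\epsilon,\tilde\nu$ are independent given $Z$, with conditional means $E(\tilde\epsilon-\epsilon|Z)$ and $E(\tilde\nu-\nu|Z)$. Lemma 2 with $I=\Gamma$ gives, for $f\in\mathcal F$,

$$E\{f(\tilde\epsilon,\tilde\nu)|Z\}\le|E(\tilde\epsilon-\epsilon|Z)|+|E(\tilde\nu-\nu|Z)| .$$

Thus $V(\mathbf f)\le\delta$ by (3).

*Step 2: the alternative.* Let $\tilde\mu$ be a law on $\Gamma^2$. Kantorovich duality and the finite-dimensional minimax theorem give

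$$\min_{\lambda\in\mathcal C_\Gamma}d_W(\tilde\mu,\lambda)=\max_{f\ 1\text{-Lipschitz}}\Big\{\int f\,d\tilde\mu-\max_{\lambda\in\mathcal C_\Gamma}\int f\,d\lambda\Big\}.$$

Add a constant to a maximizer so that the inner maximum is zero. The function then has mean zero under some law and oscillation at most $4R$, so it belongs to $\mathcal F$. Therefore $\max_{f\in\mathcal F}\int f\,d\tilde\mu\ge D(\tilde\mu)$.

Apply this to the law of $(\tilde\epsilon,\tilde\nu)$ in each cell. Since $D$ is 1-Lipschitz for $d_W$, condition (3) yields $\max_{\mathbf f}V(\mathbf f)\ge\bar D-\delta$.

*Step 3: sampling error.* We use the dyadic argument of [Dudley, 1969]. Let $V_N$ be the empirical version of $V$, and put $S=\sup_{\mathbf f\in\mathcal F^m}|V_N(\mathbf f)-V(\mathbf f)|$.

For $j=0,\dots,k+2$, divide $[-R,R]^2$ into $4^j$ dyadic squares. Fix a point of $\Gamma^2$ in each square that contains one, and let $f^{[j]}$ equal, on that square, the value of $f$ at this point. Set $f^{[-1]}=0$. Then $f^{[k+2]}=f$ and $|f^{[j]}-f^{[j-1]}|\le8R2^{-j}$ on $\Gamma^2$.

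For a partition into $q$ sets, the expected sum of absolute errors of the empirical probabilities is at most $\sqrt{q/N}$. Taking $q=m4^j$ gives

$$ES\le\sum_{j=0}^{k+2}8R2^{-j}\sqrt{m4^j/N}=8R(k+3)\sqrt{m/N}.$$

Changing one observation changes $S$ by at most $8R/N$. The bounded differences inequality therefore gives $\Pr(S>t_\alpha)\le\alpha$.

Since $T=\max_{\mathbf f}V_N(\mathbf f)$, Steps 1 and 3 prove (a), and Steps 2 and 3 prove (b). Part (c) follows from $V(\hat{\mathbf f})\ge T-S$. ∎

**Proof of Corollary 1:** Take $R=n^{1/8}$ and $k=\lceil\log_2n\rceil$, and let $\delta$ be given by (4) with $r=r_n$. Use the finest partition of $[0,1]^d$ into equal dyadic cubes with $m\le n^{1/4}$. Then $\delta\to0$, and $t_\beta\to0$ for every fixed $\beta$. Condition (3) holds with probability tending to one uniformly over $\mathcal M$, so Theorem 3(a) gives the level.

By martingale convergence, the residual law in the cube containing $Z$ converges almost surely to $\mu_Z$, both weakly and in first absolute moments. It therefore converges in $d_W$. Fatou's lemma gives $\liminf_n\bar D\ge E\,D(\mu_Z)$. In case (i) this is positive by Lemma 1, and Theorem 3(b) applies for every $\beta>0$.

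In case (ii), apply Theorem 2 to the function $\phi$ with $\eta<M-E_P\phi$, so that $\mathcal N\subset\mathcal M$. ∎

**Proof of Theorem 4:** We construct the measure $J$ of Theorem 1(b).

*Step 1: reduction to four tables.* By mean independence, $p_{+t}$ and $p_{-t}$ have the same second marginal, and $p_{s+}$ and $p_{s-}$ have the same first marginal. All four measures thus have the same mass. If it is zero, take $J=0$. Otherwise normalize it to one.

Suppose first that $\epsilon$ takes at most three values. Then it takes exactly one value on one side of zero, say the negative side. Glue $p_{++}$ and $p_{+-}$ along their common first marginal, and let $a_-$ be the corresponding constant. This gives $J$. The case of $\nu$ is symmetric.

Now assume $\mathrm{OR}(\mu)\le9$. By Lemma 3, it suffices to treat the discretized tables. Write $(x_1,x_2,x_3,x_4)=(a_+,b_+,a_-,b_-)$, with indices modulo 4. We have probability matrices $p_i(x_i,x_{i+1})$ with margins $\pi_i,\pi_{i+1}$, and we delete all values of zero marginal probability.

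By linearity and monotone convergence, (5) extends from indicators to nonnegative functions of each coordinate. It therefore survives weighting by $|xy|$ and discretization, and each $p_i$ satisfies (5) with $K=9$. Taking two of the four sets to be the whole space gives $p_i\ge\pi_i\otimes\pi_{i+1}/9>0$.

*Step 2: contraction.* For a real matrix $L$, put

$$\Delta(L)=\max_{x,x',y,y'}\{L(x,y)+L(x',y')-L(x,y')-L(x',y)\}.$$

This seminorm is invariant under transposition and vanishes exactly on additive matrices $u(x)+v(y)$. Below, logarithms and exponentials of matrices are entrywise. For a positive matrix $H$, let

$$\tau(H)=\tanh\{\Delta(\log H)/4\}.$$

The theorem of [Birkhoff, 1957] states that $\tau(H)$ is the Lipschitz constant of $H$ in Hilbert's projective metric. In particular,

$$\tau(HH')\le\tau(H)\tau(H').\tag{7}$$

Multiplication by a positive diagonal matrix leaves $\tau$ unchanged. This contraction was used for matrix scaling by [Franklin and Lorenz, 1989]. We apply it around a cycle.

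By Step 1, $\tau(p_i)\le\tanh(\frac14\log9)=\frac12$. We may assume that the inequality is strict. Indeed, for $0<\eta<1$, the matrix

$$(1-\eta)p_i+\eta\,\pi_i\otimes\pi_{i+1}=p_i\{(1-\eta)I+\eta\mathbf 1\pi_{i+1}^{\top}\}$$

has the same margins as $p_i$ and has $\tau<\frac12$ by (7). Joint laws for these matrices have a limit point as $\eta\to0$, which is a joint law for the $p_i$.

Since $\xi/(1+\xi^2)\uparrow\frac12$ as $\xi\uparrow1$, we can fix $\xi\in(0,1)$ with $\tau(p_i)\le\xi/(1+\xi^2)$ for all $i$. The subtraction formula for $\tanh$ gives

$$\operatorname{artanh}\frac{\xi}{1+\xi^2}+\operatorname{artanh}\xi^3=\operatorname{artanh}\xi .\tag{8}$$

*Step 3: a self-map.* Let $\mathcal K$ be the set of quadruples $L=(L_1,\dots,L_4)$ of matrices $L_i(x_i,x_{i+1})$ with zero row and column sums and $\Delta(L_i)\le4\operatorname{artanh}\xi$. Since $\Delta$ is a norm on such matrices, $\mathcal K$ is compact and convex.

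For $L\in\mathcal K$, let $J_L$ maximize

$$\sum_xJ(x)\Big\{\sum_iL_i(x_i,x_{i+1})-\log J(x)\Big\}$$

over all couplings $J$ of $\pi_1,\dots,\pi_4$. By strict concavity and compactness, $J_L$ is unique and continuous in $L$. It is positive, because the product coupling is positive and $-u\log u$ has infinite slope at zero. Lagrange multipliers then give functions $u_i$ such that

$$J_L(x)=\exp\Big\{\sum_iL_i(x_i,x_{i+1})+\sum_iu_i(x_i)\Big\}.$$

The $(x_i,x_{i+1})$-marginal of $J_L$ is therefore

$$q_i(x_i,x_{i+1})=e^{L_i(x_i,x_{i+1})+u_i(x_i)+u_{i+1}(x_{i+1})}\,H_i(x_{i+1},x_i),$$

where

$$H_i=e^{L_{i+1}}\operatorname{diag}(e^{u_{i+2}})\,e^{L_{i+2}}\operatorname{diag}(e^{u_{i+3}})\,e^{L_{i+3}} .$$

By (7), $\tau(H_i)\le\xi^3$.

Obtain $L_i'$ from $L_i+\log p_i-\log q_i$ by subtracting the additive matrix that makes all row and column sums zero. Up to an additive matrix, $L_i'$ equals $\log p_i-\log H_i^\top$. By (8),

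$$\Delta(L_i')\le\Delta(\log p_i)+\Delta(\log H_i)\le4\operatorname{artanh}\xi .$$

Thus $L\mapsto L'$ maps $\mathcal K$ continuously into itself.

*Step 4: the fixed point.* Brouwer's theorem gives an $L$ with $L'=L$. For this $L$, each matrix $\log p_i-\log q_i$ is additive. Since $p_i$ and $q_i$ have the same margins,

$$\sum_{x_i,x_{i+1}}(p_i-q_i)(\log p_i-\log q_i)=0 .$$

Every summand is nonnegative, so $q_i=p_i$. Hence $J_L$ has the four required marginals. ∎

**Proof of Proposition 1:** (a) Let $Z$ encode a pair $(U,V)$ distributed as the residual copula of the alternative. Given $Z$, let $X=\eta U$ with probability $1-\eta$, and $X=-(1-\eta)U$ otherwise. Generate $Y$ from $V$ in the same way, independently. This is a null law with $h=g=0$ and continuous margins on $[-1,1]$. With probability at least $1-2n\eta$, its sample ranks equal those of $(U_i,V_i)$. The power is therefore at most $\alpha+2n\eta$, and we let $\eta\to0$.

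(b) We have $E(\epsilon|\nu)=\theta\mathcal B(\nu)\int x\mathcal A\,d\rho$, and symmetrically for $E(\nu|\epsilon)$. This proves necessity. If both integrals vanish, the law is the average of the two products $(1\pm\mathcal A)\rho\otimes(1\pm\theta\mathcal B)\sigma$ with matching signs. Their factors are mean-zero probability laws. ∎

**Proof of Proposition 2:** For fixed $y$, the function $\chi(\cdot,y)$ is constant on each open half-line, and the same holds with the coordinates exchanged. So (6) gives the margins and mean independence. The density lies in $[1-\theta,1+\theta]$, which gives the odds ratio bound. For $\theta\le\frac12$ that bound is at most 9, and Theorem 4 applies.

Again by (6),

$$E|\epsilon\nu|=E|\epsilon|\,E|\nu|,\qquad E\{|\epsilon\nu|\chi AB\}=\theta\,E|\epsilon|\,E|\nu| .\tag{9}$$

Thus (2) fails for $\theta>\frac12$. The odds ratio bound tends to 9 as $\theta\downarrow\frac12$, which proves sharpness. ∎

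**Proof of Proposition 3:**

*Step 1: the distance.* Extend $A,B$ from the eight support points to 8-Lipschitz functions with values in $[-1,1]$. The function $f=|xy|(\chi AB-\frac12)$ is 10-Lipschitz on $[-1,1]^2$. By (2), its integral is nonpositive under members of $\mathcal C$ supported on that square. By (9) and $E|\epsilon|=E|\nu|=\frac12$, we have $\int f\,d\mu^\theta=(\theta-\frac12)/4$.

Let $\lambda\in\mathcal C$ and put $\ell=d_W(\mu^\theta,\lambda)$. Clip both coordinates of $\lambda$ to $[-1,1]$. The result is within $\ell$ of $\mu^\theta$. It is a mixture of products, and the expected sum of the absolute means of its factors is at most

$$\int\{(|x|-1)_++(|y|-1)_+\}\,d\lambda\le\ell .$$

By Lemma 2, a member of $\mathcal C$ supported on the square lies within $2\ell$ of $\mu^\theta$. Hence $(\theta-\frac12)/4\le20\ell$.

*Step 2: a null mixture.* We let the hidden variable bias the sign of $X$. This is the measurement dependence mechanism of [Barrett and Gisin, 2011].

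Write $\chi_{st}$ for the value of $\chi$ on quadrant $(s,t)$. For signs $u_\pm,v_\pm$, the four numbers $\chi_{st}u_sv_t$ have product $-1$. For each $(s^*,t^*)$, exactly two choices of $(u,v)$ make the $(s^*,t^*)$ term $-1$ and the other three $+1$. These two choices are negatives of each other. Draw one of the resulting eight choices uniformly.

With $s=\operatorname{sign}x$ and $t=\operatorname{sign}y$, form the product law

$$(1-2rs^*s)\{1+u_sA(x)\}\rho\ \otimes\ \{1+v_tB(y)\}\sigma .$$

By (6) and the symmetry of $\rho$, both factors are probability laws, with means $-rs^*$ and $0$.

On averaging over the eight choices, the terms linear in $u$ or $v$ cancel, and $Es^*=0$. The coefficient of $AB$ is

$$E\{(1-2rs^*s)u_sv_t\}=\chi_{st}\{1-2\cdot\tfrac14(1-2r)\}=(\tfrac12+r)\chi_{st}.$$

The mixture is therefore $\mu^{\theta'}$ with $\theta'=\frac12+r$. Applied to this mixture, Lemma 4 produces null laws with $|h|\le r$ and $g=0$. Letting $K\to\infty$ gives $E_{P_{\theta'}}\varphi\le\alpha$.

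*Step 3: comparison.* The density of $\mu^{\theta'}$ with respect to $\rho\otimes\sigma$ is at least $\frac14$. The chi-square divergence of $\mu^\theta$ from $\mu^{\theta'}$ is thus at most $4(\theta-\theta')^2$, and so is the Kullback–Leibler divergence. Pinsker's inequality gives

$$\|P_\theta^{\otimes n}-P_{\theta'}^{\otimes n}\|_{TV}\le\sqrt{2n}\,(\theta-\theta'),$$

which completes the proof. ∎
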